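\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\QQ{\mathbb{Q}}\def\HH{\mathbb{H}}
\def\cX{\mathcal{X}}\def\cY{\mathcal{Y}}\def\cC{\mathcal{C}}
\def\HS{\mathrm{HS}}\def\Ent{\mathrm{Ent}}\def\e{\varepsilon}
\def\lan{\langle}\def\ran{\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\bf Solvability of Coupled Forward-Backward Volterra Integral Equations with Non-Degenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
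\maketitle

\noindent{\bf Abstract.}
Coupled forward-backward Volterra integral equations on a long horizon are usually solved under a monotonicity condition. We show that noise can replace this condition if it acts on the two-time lift $\cX(t,s)$ of the forward equation. A system whose drift and diffusion both depend on the backward unknown $Y$ becomes uniquely solvable on every finite horizon once an arbitrarily small multiple of a Brownian sheet is added. The coefficients are assumed bounded and Lipschitz, the forward ones with values in $H^1$ of the outer time variable. The backward data are uniformly continuous in that variable, and the free term is a function of $X(t)$ plus a function of $X(T)$. The result comes from a theorem of Delarue type whose constants do not depend on the dimension of the noise. In its proof, a total variation estimate for martingales with nearly deterministic covariance replaces the Krylov--Safonov estimate. If only the drift depends on $Y$, singular kernels and path-dependent data are allowed,; the coupling must then lie in the range of the diffusion. For convolution kernels and finite-dimensional additive noise, this range condition is also necessary for uniqueness to hold for all bounded Lipschitz data.

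\medskip
\noindent{\bf Keywords.} forward-backward stochastic Volterra integral equation, decoupling field, regularization by noise, Brownian sheet, Cordes condition.

\medskip
\noindent{\bf AMS subject classifications.} 60H20, 45D05, 60H50, 35R15.

\section{Introduction}

Volterra integral equations describe systems whose present state is shaped by their whole history. Optimizing such a system leads to equations that run in both directions of time. For instance, take the state equation and the cost
$$
X(t)=x(t)+\int_0^tk(t,s)u(s)ds,\qquad
J(u)=\int_0^T\Big[\tfrac12|u(t)|^2+Q(t,X(t))\Big]dt+M(X(T)).
$$
A control is stationary exactly when $u=-Y$, where
\begin{equation}\label{OS}\left\{\begin{aligned}
X(t)&=x(t)-\int_0^tk(t,s)Y(s)ds,\\
Y(t)&=k(T,t)^\top M_x(X(T))+\int_t^Tk(s,t)^\top Q_x(s,X(s))ds.
\end{aligned}\right.\end{equation}
This is a coupled forward-backward Volterra integral equation (FBVIE, for short). It may have many solutions when $Q$ or $M$ is not convex. Games and time-inconsistent problems give similar systems without a variational structure. In large investor models \cite{CM}, the volatility depends on $Y$ as well. We therefore study the forward-backward stochastic Volterra integral equation (FBSVIE, for short)
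\begin{equation}\label{main}\left\{\begin{aligned}
X(t)&=x(t)+\int_0^tb(t,s,X(s),Y(s))ds+\int_0^t\sigma(t,s,X(s),Y(s))dW^0(s)+\e B(t,t),\\
Y(t)&=h_1(t,X(t))+h_2(t,X(T))\\
&\quad+\int_t^Tg(t,s,X(s),Y(s),Z(t,s))ds-\int_t^TZ(t,s)dW(s).
\end{aligned}\right.\end{equation}
Here $X$ takes values in $\R^n$ and $Y$ in $\R^m$, $W^0$ is a $d$-dimensional Brownian motion, $B$ is an independent noise described below, and $W=(W^0,B)$.

\medskip

For forward-backward stochastic differential equations (FBSDEs, for short), there are two main routes to long horizons. One is the \emph{method of continuation} \cite{HP,Y97,PW}, which needs monotonicity. Li, Wang, and Yong \cite{LWY} found a non-local form of this condition and used it to solve deterministic FBVIEs. Following \cite{VZ,WYZ}, they work with a two-time lift of the state. For \eqref{main} the lift is
\begin{equation}\label{lift}
\cX(t,s)=x(t)+\int_0^sb(t,r,X(r),Y(r))dr+\int_0^s\sigma(t,r,X(r),Y(r))dW^0(r)+\e B(t,s),
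\end{equation}
and $X(t)=\cX(t,t)$.

The other route is the \emph{decoupling method} \cite{MPY,D02,MWZZ}, which represents $Y$ as a function of the state. By Delarue's theorem \cite{D02}, an FBSDE with Lipschitz, suitably bounded coefficients and a uniformly elliptic diffusion is well-posed on every horizon, with no monotonicity. For Volterra systems the state is the curve $\cX(\cdot,s)$, so the decoupling equation is a quasilinear system on a path space. Wang, Yong, and Zhang \cite[Subsection 5.1]{WYZ} solve the coupled FBSVIE assuming that this system has a classical solution with bounded gradient, and they leave well-posedness open. For the same reason, the decoupling route is set aside in \cite{LWY}.

\medskip

In fact, the direct analogue of Delarue's theorem is false. We show in Example \ref{ex:fail} that the scalar system
\begin{equation}\label{counter}
X(t)=6\int_0^tY(s)ds+\int_0^t(1-t+s)dW^0(s),\qquad Y(t)=\E_t[\tanh X(1)],\qquad t\in[0,1],
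\end{equation}
has more than one solution, although $X$ is a semimartingale with unit volatility. Two things must therefore be settled:

\medskip
(i) \emph{What is the right notion of non-degeneracy for a Volterra system?}

\medskip
(ii) \emph{What can replace the Krylov--Safonov estimate {\rm\cite{KS}}, which underlies the finite-dimensional gradient bound {\rm\cite{D03}} and whose constants depend on the dimension?}

\medskip

For (i), the noise has to be non-degenerate for the lift \eqref{lift}. We let $B$ be the centered Gaussian field with $n$ independent components, each of covariance
\begin{equation}\label{sheet}
\E[B_i(t,s)B_i(t',s')]=(1+t\wedge t')(s\wedge s').
\end{equation}
Thus $B(t,s)$ is a Brownian sheet evaluated at $(1+t,s)$. The information at time $s$ includes the whole curve $B(\cdot,s)$. Taken alone, $B(t,t)$ is just a time-changed Brownian motion; what the sheet adds is a flow of news about future shocks. Under the boundedness and regularity assumptions of Theorem \ref{thm:sheet}, system \eqref{main} is then well-posed for every $T$ and every $\e>0$. No finite-dimensional additive noise of convolution type regularizes all systems with bounded Lipschitz path-dependent data, and Theorem \ref{thm:sharp} determines exactly which drift kernels such a noise does regularize.

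\medskip

The main difficulty is (ii). It arises when $\sigma$ depends on $Y$, because no change of measure removes this coupling. We use the fact that, over a short time, $Y$ is almost a bounded martingale. Among many disjoint ranges of time scales there is then one on which $Y$ hardly moves. On that range the diffusion coefficient is almost frozen, and the conditional law of the state is, at most times, close to a Gaussian measure in total variation. The Gaussian measures attached to different values of $Y$ overlap. Since $Y$ is a function of the state, these values must almost coincide. This gives a uniform bound on the oscillation of $Y$, and a coupling argument turns it into a Lipschitz bound.

\medskip

Section \ref{sec:pre} contains the assumptions and the results. Well-posedness is proved in Section \ref{sec:well}, with the key estimate in Subsection \ref{sub:osc}. Section \ref{sec:finite} treats finite-dimensional noise, and Section \ref{sec:ex} gives examples.

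\section{Preliminaries and the main results}\label{sec:pre}

Fix $T>0$, and let $\cC=C([0,T];\R^n)$ with the supremum norm $\|\cdot\|$. Let $U$ and $V$ be separable Hilbert spaces, of finite or infinite dimension. Let $W$ be a cylindrical Brownian motion on $V$, defined on its canonical space, with augmented filtration $(\mathcal F_s)$. We write $\E_s=\E[\,\cdot\,|\mathcal F_s]$, and $\|\cdot\|_p$ for the $L^p(\Omega)$-norm. For operators, $|\cdot|$ is the operator norm and $|\cdot|_\HS$ the Hilbert--Schmidt norm. On $\mathcal L(V,\R^m)$ we use the latter and drop the subscript.

We place \eqref{main} in the following framework, where $\cX_s$ denotes the curve $\cX(\cdot,s)$:
\begin{equation}\label{sys}\left\{\begin{aligned}
\cX(t,s)&=x(t)+\int_0^sK(t,r)\big[b(r,\cX_r,Y(r))dr+\sigma(r,\cX_r,Y(r))dW(r)\big],\\
Y(t)&=h(t,\cX_T)+\int_t^Tg(t,s,\cX_s,Y(s),Z(t,s))ds-\int_t^TZ(t,s)dW(s),
\end{aligned}\right.\end{equation}
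for $t,s\in[0,T]$. The maps $K$, $b$, and $\sigma$ take values in $\mathcal L(U,\R^n)$, $U$, and $\mathcal L(V,U)$, respectively. All coefficients are deterministic and Borel, the operator-valued ones in the strong sense. If $K(t,r)=0$ for $r>t$, then $\cX(t,s)=X(t)$ for $t\le s$, so the coefficients may depend on the past of $X$.

An \emph{adapted solution} consists of a continuous adapted $\cC$-valued process $\cX$, a square integrable progressively measurable process $Y$, and, for almost every $t$, a square integrable progressively measurable process $Z(t,\cdot)$. The backward equation is required to hold for almost every $t$. Uniqueness is understood up to null sets.

Let $L\ge1$ and $\alpha\in(0,\frac12]$.

\medskip\noindent{\bf(A1)} For all $t,t'$ and all $s\le s'$,
$$
\int_0^T|K(t,r)-K(t',r)|^2dr\le L|t-t'|^{2\alpha},\qquad \int_s^{s'}|K(t,r)|^2dr\le L|s'-s|^{2\alpha}.
$$

\noindent{\bf(A2)} The maps $b$, $\sigma$, and $h$ are $L$-Lipschitz in $(\theta,y)\in\cC\times\R^m$, and $|b(s,0,0)|$, $|\sigma(s,0,0)|$, $|h(t,\theta)|$ are at most $L$. There is a function $\ell\ge0$ with $\sup_t\int_t^T\ell(t,s)^2ds\le L$ such that $|g(t,s,\theta,0,0)|\le\ell(t,s)$ and
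$$
|g(t,s,\theta,y,z)-g(t,s,\theta',y',z')|\le\ell(t,s)\big(\|\theta-\theta'\|+|y-y'|\big)+L|z-z'|.
$$

We need one of two non-degeneracy conditions. The first allows full coupling. The second allows singular kernels.

\medskip\noindent{\bf(A3)} The kernel $K(t,s)=K(t)$ does not depend on $s$, and $|b|\le L$. The operator $a=\sigma\sigma^*$ satisfies $L^{-1}I\le a\le LI$, and
$$
|\sigma(s,\theta,y)-\sigma(s,\theta',y')|_\HS\le L\min\big\{1,\ \|\theta-\theta'\|+|y-y'|\big\}.
$$
For some nondecreasing $\omega$ with $\omega(0+)=0$,
\begin{equation}\label{modulus}\begin{aligned}
&|h(t,\theta)-h(t',\theta)|\le\omega(|t-t'|),\\
&|g(t,s,\theta,y,z)-g(t',s,\theta,y,z)|\le\omega(|t-t'|)(1+|y|+|z|).
\end{aligned}\end{equation}

\noindent{\bf(A4)} The map $\sigma$ does not depend on $y$, and $b(s,\theta,y)=b(s,\theta,0)+\sigma(s,\theta)\rho(s,\theta,y)$ for a Borel $V$-valued map $\rho$ that is $L$-Lipschitz in $y$.

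\begin{theorem}\label{thm:main}
Let {\rm(A1)} and {\rm(A2)} hold, together with {\rm(A3)} or {\rm(A4)}. Then \eqref{sys} has a unique adapted solution for every $x\in\cC$. Moreover, $Y(s)=v(s,\cX_s)$ for a Borel function $v$, independent of $x$, such that
$$
|v(s,\theta)|\le C,\qquad|v(s,\theta)-v(s,\theta')|\le C\|\theta-\theta'\|.
$$
The constant depends only on $T,L,\alpha,n,m$, and on $\omega$ under {\rm(A3)}. It does not depend on $U$ or $V$.
\end{theorem}

Let $\HH=H^1(0,T;\R^n)$ with $|f|_\HH^2=|f(0)|^2+\int_0^T|f'|^2dt$. Its reproducing kernel is $(1+t\wedge t')I$. Hence the field \eqref{sheet} is a cylindrical Brownian motion on $\HH$, evaluated at the point $t$. We regard $W=(W^0,B)$ as a cylindrical Brownian motion on $\R^d\oplus\HH$.

\begin{theorem}\label{thm:sheet}
Assume that the coefficients of \eqref{main} satisfy the following, uniformly in the time variables.
\begin{itemize}
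\item[\rm(a)] The maps $(x,y)\mapsto b(\cdot,s,x,y)\in\HH$ and $(x,y)\mapsto\sigma(\cdot,s,x,y)\in\HH^d$ are bounded and Lipschitz.
\item[\rm(b)] The maps $h_1,h_2$ are bounded and Lipschitz in $x$, the map $g$ is Lipschitz in $(x,y,z)$, and $g(t,s,x,0,0)$ is bounded.
\item[\rm(c)] The maps $h_2$ and $g$ are continuous in $t$ in the sense of \eqref{modulus}.
\end{itemize}
Then, for every $\e>0$ and every $x(\cdot)\in\cC$, system \eqref{main} has a unique solution adapted to the filtration of $W$.
\end{theorem}

The coefficient $\sigma$ may be degenerate here, or even zero. If $b$ and $\sigma$ are given only for $t\ge s$, one extends them by replacing $t$ with $t\vee s$.

Our last result concerns a $d$-dimensional Brownian motion $W$ and the system
\begin{equation}\label{conv}
X(t)=x(t)+\int_0^tK_1(t-s)\beta(s,Y(s))ds+\int_0^tK_2(t-s)dW(s),\qquad Y(t)=\E_t[h(X)].
\end{equation}

\begin{theorem}\label{thm:sharp}
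Let $K_1,K_2$ be matrix-valued functions such that $K_i(t-s)1_{\{s<t\}}$, $i=1,2$, satisfy {\rm(A1)}. The following are equivalent.
\begin{itemize}
\item[\rm(i)] System \eqref{conv} has a unique adapted solution for every $x\in\cC$, every bounded Lipschitz $h:\cC\to\R^m$, and every bounded $\beta$ that is uniformly Lipschitz in $y$.
\item[\rm(ii)] There is a constant matrix $\Gamma$ with $K_1=K_2\Gamma$ almost everywhere on $(0,T)$.
\end{itemize}
If {\rm(ii)} fails, then uniqueness fails for some such data with $x=0$ and scalar $Y$.
\end{theorem}

\begin{remark}
For coupled Volterra systems, Hamaguchi \cite{H} treats small horizons, Wang, Yong, and Zhou \cite{WYZhou} treat linear-quadratic problems, and \cite{LWY} treats monotone deterministic equations. In infinite dimensions, Guatteri \cite{G} proves local solvability of coupled FBSDEs, and Delarue \cite{D19} restores uniqueness in mean field games by an additive infinite-dimensional noise. The last paper is the closest to ours in spirit, but its diffusion does not depend on $Y$. We know of no earlier global result for infinite-dimensional systems that allows such a dependence and relies on non-degeneracy instead of monotonicity or smallness.
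\end{remark}

\begin{remark}
Several ingredients are borrowed. Continuation along a Lipschitz decoupling field comes from \cite{D02,MWZZ}, and the passage from small oscillation to a gradient bound follows the plan of \cite{D03}. Removing a drift coupling by Girsanov's theorem is classical (see \cite{AM}), and under (A4) little more is needed. Lemma \ref{lem:gauss} is a Gaussian form of the $L^2$ perturbation argument of Cordes \cite{C}. The main new step is Proposition \ref{prop:osc}.
\end{remark}

\section{Well-posedness}\label{sec:well}

Throughout this section (A1) and (A2) hold, and $p>4/\alpha$ is fixed. The letter $C$ denotes constants with the dependence stated in Theorem \ref{thm:main}. Any further dependence is displayed.

\subsection{Decoupling fields}

We start with two standard estimates. For the second, compare \cite{BDHPS}.

\begin{lemma}\label{lem:basic}
{\rm(i)} Let $\beta$ and $\varsigma$ be progressively measurable, with values in $U$ and $\mathcal L(V,U)$, and let them vanish outside an interval of length $\delta$. If $N=\esssup_r(\|\beta(r)\|_p+\|\varsigma(r)\|_p)$ is finite, then the field $\Phi(t,s)=\int_0^sK(t,r)[\beta\,dr+\varsigma\,dW]$ has a continuous version, and
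$$
\Big\|\sup_{t,s}|\Phi(t,s)|\Big\|_p\le C\delta^{\alpha/2}N.
$$
{\rm(ii)} Let $dy=-F\,ds+z\,dW$ on $[s_0,\tau]$, where $\tau\le T$ is a stopping time, $\E\sup|y|^2+\E\int|z|^2ds<\infty$, and $|F|\le\varphi+(L+1)|z|$ with $\varphi\ge0$. Then
$$
|y(s_0)|\le C\Big(\E_{s_0}\Big[|y(\tau)|+\int_{s_0}^\tau\varphi\,ds\Big]^{4/3}\Big)^{3/4}.
$$
\end{lemma}

\begin{proof}
(i) By (A1) and the inequalities of Burkholder and Minkowski,
$$
\|\Phi(t,s)-\Phi(t',s')\|_p\le CN\min\{\delta,|t-t'|+|s-s'|\}^\alpha\le CN\delta^{\alpha/2}(|t-t'|+|s-s'|)^{\alpha/2}.
$$
Since $p\alpha/2>2$ and $\Phi(\cdot,0)=0$, Kolmogorov's criterion gives the claim.

(ii) Write $F=F^0+F^1$ with $|F^0|\le\varphi$ and $|F^1|\le(L+1)|z|$. Start $\gamma$ from a unit vector of $\R^m$, and solve $d\gamma=\lan\gamma,F^1\ran|z|^{-2}z\,dW$, the coefficient being zero where $z=0$. This linear equation has bounded coefficients, so $\E_{s_0}\sup|\gamma|^4\le C$. The drift of $\lan\gamma,y\ran$ is $-\lan\gamma,F^0\ran$. Take conditional expectations and apply H\"older's inequality.
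\end{proof}

Take $s_0\in[0,T]$, an $\mathcal F_{s_0}$-measurable $\theta\in L^p(\Omega;\cC)$, and a bounded progressively measurable input $Y$. Consider
\begin{align}
\cX(t,s)&=\theta(t)+\int_{s_0}^sK(t,r)\big[b(r,\cX_r,Y(r))dr+\sigma(r,\cX_r,Y(r))dW(r)\big],\label{fwd}\\
\cY^t(s)&=h(t,\cX_T)+\int_s^Tg(t,r,\cX_r,Y(r),Z^t(r))dr-\int_s^TZ^t(r)dW(r),\quad s\ge t\vee s_0.\label{bwd}
\end{align}
A \emph{feedback} on $[\tau,T]$ is a bounded Borel map $v:[\tau,T]\times\cC\to\R^m$ that is uniformly Lipschitz in $\theta$. Its \emph{closed loop} from $(s_0,\theta)$, $s_0\ge\tau$, is \eqref{fwd} with $Y(r)=v(r,\cX_r)$.

By Lemma \ref{lem:basic}(i), the Picard map of either forward equation is a contraction on intervals whose length depends only on the Lipschitz constants. So both equations have unique solutions, which depend on $\theta$ in a Lipschitz way in $L^p$. By localization, uniqueness holds among all continuous adapted processes and up to any stopping time. Equation \eqref{bwd} is an ordinary backward equation with a Lipschitz generator.

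For the closed loop from a deterministic $(s_0,\theta)$ and for $t\le s_0$, the value $\cY^t(s_0)$ is deterministic. We denote it by $u^t(s_0,\theta)$. It is Borel in its arguments and does not depend on the Brownian motion used. Lemma \ref{lem:basic} shows that it is Lipschitz in $\theta$, with a constant depending on $v$. Approximating a random initial curve by simple ones, we obtain, along every closed loop,
\begin{equation}\label{markov}
\cY^t(s)=u^t(s,\cX_s).
\end{equation}
Taking expectations in \eqref{bwd} between $s_0$ and $s$ now shows that $u^t$ is continuous in time. Hence \eqref{markov} holds for all $s$ simultaneously, almost surely.

We call $v$ a \emph{decoupling field} on $[\tau,T]$ if $v(s,\theta)=u^s(s,\theta)$ there. In that case, by \eqref{markov}, each closed loop solves \eqref{sys} on its interval, with $Z(t,\cdot)=Z^t$.

\begin{lemma}\label{lem:bounds}
Every adapted solution of \eqref{sys} satisfies $|Y|\le C$. For every decoupling field, and along each of its closed loops,
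\begin{equation}\label{bounds}
|u^t|\le C,\qquad \E\Big(\int|Z^t|^2ds\Big)^3\le C.
\end{equation}
Under \eqref{modulus}, also $|u^t(s,\theta)-u^{t'}(s,\theta)|\le C\omega(|t-t'|)$ for $t,t'\le s$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:basic}(ii) gives $|\cY^t(s)|^2\le C(1+\E_s\int_s^T|Y|^2dr)$, even if $Y$ is only square integrable. For a solution, $Y(s)=\cY^s(s)$ for almost every $s$. Apply Gronwall's inequality to $s\mapsto\E_{s_0}\int_s^T|Y|^2dr$, $s\ge s_0$. This bounds $Y$, $\cY^t$, and $u^t$. The moment bound follows from It\^o's formula for $|\cY^t|^2$ and Burkholder's inequality. For the last claim, apply Lemma \ref{lem:basic}(ii) to $\cY^t-\cY^{t'}$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $v$ be a feedback with Lipschitz constant $\Lambda$, and let $(\cX,\cY^t)$ solve \eqref{fwd}--\eqref{bwd} for a bounded input $Y$. If $e(s)=Y(s)-v(s,\cX_s)$ vanishes for $s>s_0+\delta$, then
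$$
\|\cY^t(s_0)-u^t(s_0,\theta)\|_p\le C(\Lambda)\,\delta^{\alpha/2}\esssup_s\|e(s)\|_p,\qquad t\le s_0.
$$
\end{lemma}

\begin{proof}
Put $N=\esssup_s\|e(s)\|_p$. The process $\cX$ satisfies the closed loop equation with an extra term, of size at most $C\delta^{\alpha/2}N$ by Lemma \ref{lem:basic}(i). Iterating over short intervals, we see that its uniform distance to the closed loop is at most $C(\Lambda)\delta^{\alpha/2}N$ in $L^p$. Also $\|\int\ell(t,s)|e(s)|ds\|_p\le C\delta^{1/2}N$. Now apply Lemma \ref{lem:basic}(ii) to the difference of the two backward equations.
\end{proof}

\subsection{An oscillation estimate in infinite-dimensional space}\label{sub:osc}

The constant in the next lemma does not depend on the dimension $k$. We write $\|\cdot\|_{\rm TV}$ for the total variation norm, and $A:A'=\mathrm{tr}(A^\top A')$.

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a continuous martingale in $\R^k$ on $[0,S]$, with $\xi_0=0$ and
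$$
d\lan\xi\ran_s=\big(a_0(s)+e(s)\big)ds.
$$
Assume that $a_0$ is deterministic, $L^{-1}I\le a_0\le LI$, and $|e(s)|_\HS\le\eta\le1/(4L^3)$. Then
$$
\frac1S\int_0^S\Big\|\mathrm{Law}(\xi_s)-\mathcal N\Big(0,\int_0^sa_0(r)dr\Big)\Big\|_{\rm TV}ds\le8L^5\eta.
$$
\end{lemma}

\begin{proof}
Fix $t_0>0$, and let $\bar\xi_s$ be the sum of $\xi_s$ and a fixed independent $\mathcal N(0,t_0I)$ variable. Put $\bar s=s+t_0$, $Q_s=t_0I+\int_0^sa_0\,dr$, and $\gamma_s=\mathcal N(0,Q_s)$. Then $L^{-1}\bar sI\le Q_s\le L\bar sI$. Let $f_s$ be the density of $\bar\xi_s$ with respect to $\gamma_s$. In this proof, $\|\cdot\|$ is the norm of $L^2(\gamma_s)$.

\medskip
\emph{Step 1.} We first check that $\sup_s\|f_s\|<\infty$. For all $\lambda,z\in\R^k$ we have $-|z|^2/(2t_0)\le-\lan\lambda,z\ran+t_0|\lambda|^2/2$. Also $t_0I+\lan\xi\ran_s\le(1+\eta L)Q_s\le\frac54Q_s$. By the exponential martingale bound, the Lebesgue density of $\bar\xi_s$ at $x$ is at most
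$$
(2\pi t_0)^{-k/2}\inf_\lambda\exp\big(-\lan\lambda,x\ran+\tfrac58\lan Q_s\lambda,\lambda\ran\big)
=(2\pi t_0)^{-k/2}\exp\big(-\tfrac25\lan Q_s^{-1}x,x\ran\big).
$$
Since $\frac45>\frac12$, the claim follows.

\medskip
\emph{Step 2.} Define the symmetric Hermite tensors $H_j(s,x)$ by
$$
\exp\big(\lan\lambda,x\ran-\tfrac12\lan Q_s\lambda,\lambda\ran\big)=\sum_{j\ge0}\frac1{j!}\lan\lambda^{\otimes j},H_j(s,x)\ran,
$$
and put $c_j(s)=\E H_j(s,\bar\xi_s)$. The projection $f_{s,j}$ of $f_s$ on the $j$th Wiener chaos of $\gamma_s$ satisfies
$$
f_{s,j}=\frac1{j!}\lan(Q_s^{-1})^{\otimes j}c_j,H_j(s,\cdot)\ran,\qquad
\|f_{s,j}\|^2=\frac1{j!}\lan(Q_s^{-1})^{\otimes j}c_j,c_j\ran.
$$
Since $(\partial_s+\frac12a_0:\nabla^2)H_j=0$, It\^o's formula gives $c_j'=\frac12\E[e(s):\nabla^2H_j(s,\bar\xi_s)]$. Moreover,
$$
(Q_s^{-1})'=-Q_s^{-1}a_0Q_s^{-1}\le-(L^2\bar s)^{-1}Q_s^{-1}.
$$
Therefore, for almost every $s$,
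\begin{equation}\label{chaos}
\frac d{ds}\|f_{s,j}\|^2\le-\frac j{L^2\bar s}\|f_{s,j}\|^2+\E\big[e(s):\nabla^2f_{s,j}(\bar\xi_s)\big].
\end{equation}

\emph{Step 3.} Put $F(s)=\sum_{j=1}^N\|f_{s,j}\|^2/j$ and $\phi_s=\sum_{j=1}^Nf_{s,j}/j$. Orthogonality of the Hermite polynomials gives
$$
\int|Q_s^{1/2}\nabla^2\phi_sQ_s^{1/2}|_\HS^2\,d\gamma_s=\sum_{j=1}^N\frac{j(j-1)}{j^2}\|f_{s,j}\|^2\le\|f_s-1\|^2.
$$
Hence
$$
\E\big[e(s):\nabla^2\phi_s(\bar\xi_s)\big]\le\eta\int|\nabla^2\phi_s|_\HS\,f_s\,d\gamma_s\le\frac{\eta L}{\bar s}\|f_s\|\,\|f_s-1\|.
$$
Let $\beta=1/(2L^2)$. Divide \eqref{chaos} by $j$ and sum. Since $F\le\sum_{j=1}^N\|f_{s,j}\|^2$, we get
$$
\frac d{ds}\big(\bar s^\beta F\big)\le\bar s^{\beta-1}\Big[-\beta\sum_{j=1}^N\|f_{s,j}\|^2+\eta L\|f_s\|\,\|f_s-1\|\Big].
$$
Integrate, using $F(0)=0\le F(S)$, and let $N\to\infty$. Let $\pi$ be the probability measure on $[0,S]$ proportional to $\bar s^{\beta-1}ds$, and put $D^2=\int\|f_s-1\|^2\pi(ds)$. The result is $D^2\le2L^3\eta(D+D^2)$. By Step 1, $D$ is finite, so $D\le4L^3\eta$.

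The density of $\pi$ is at least $\beta/(S+t_0)$. Thus $\int_0^S\|f_s-1\|ds\le8L^5\eta(S+t_0)$. Finally let $t_0\to0$, and use Fatou's lemma and the weak lower semicontinuity of the total variation norm.
\end{proof}

For the rest of this subsection, assume (A3). By (A1), the map $\iota:U\to\cC$, $(\iota k)(t)=K(t)k$, is bounded. For $\theta\in\cC$ and a bounded operator $Q\ge0$ on $U$, let $\gamma[\theta,Q]$ be the Gaussian measure on $\cC$ with mean $\theta$ and covariance $K(t)QK(t')^*$. It exists by Kolmogorov's criterion.

Total variation distance and relative entropy on $\cC$ are the increasing limits of the same quantities for the marginals at $t_1,\dots,t_j$, where $(t_i)$ is dense. Each such marginal involves only the finite-dimensional subspace of $U$ spanned by the ranges of $K(t_1)^*,\dots,K(t_j)^*$. Compression to a subspace preserves two-sided operator bounds and does not increase Hilbert--Schmidt norms. This has two consequences.

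First, Lemma \ref{lem:gauss} remains true for the $\cC$-valued process $\xi_s=\int_0^sK(\cdot)\varsigma\,dW$, where $\varsigma\varsigma^*=a_0+e$ on $U$, with $\gamma[0,\int_0^sa_0\,dr]$ as the Gaussian law.

Second, if $L^{-1}SI\le Q,Q'\le LSI$ and $k\in U$, then
\begin{equation}\label{ent}
\Ent\big(\gamma[\theta,Q']\,\big|\,\gamma[\theta+\iota k,Q]\big)\le C\big(S^{-1}|k|^2+S^{-2}|Q-Q'|_\HS^2\big).
\end{equation}
Indeed, in finite dimensions the entropy equals $\frac12|Q^{-1/2}k|^2+\frac12\sum_i(\mu_i-1-\log\mu_i)$, where $\mu_i\in[L^{-2},L^2]$ are the eigenvalues of $Q^{-1/2}Q'Q^{-1/2}$.

\begin{proposition}\label{prop:osc}
Let {\rm(A3)} hold. For every $\kappa>0$ there is $\delta>0$, depending only on $\kappa,T,L,\alpha,n,m,\omega$, with the following property. For every decoupling field, every closed loop from a deterministic $(s_0,\theta)$, and every $t\le s_0$,
$$
\E\int_{s_0}^{(s_0+\delta)\wedge T}|Z^t(s)|^2ds\le\kappa.
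$$
\end{proposition}

\begin{proof}
We use parameters $A\ge1$, $0<\eta\le1/(4L^3)$, $0<q\le\frac14$, $0<\delta_1\le1$, and an integer $j_0\ge1$. They are chosen at the end. Put
$$
\delta=q^{j_0}\delta_1,\qquad\vartheta=\delta_1^{\alpha/2}+\omega(\delta_1)+j_0^{-1/2}.
$$
Since $b$ and $\sigma$ are bounded, Lemmas \ref{lem:basic} and \ref{lem:bounds} give, on $I=[s_0,(s_0+\delta_1)\wedge T]$,
\begin{equation}\label{short}
\E\sup_I\|\cX_s-\theta\|^2\le C\delta_1^\alpha,\qquad
\E\Big(\int_I|g(t,s,\cX_s,Y(s),Z^t(s))|ds\Big)^2\le C\delta_1.
\end{equation}
Computing the variance of $\int_{s_0}^rZ^tdW$, we find, for $r\in I$ and any constant vector $c$,
\begin{equation}\label{var}
\E\int_{s_0}^r|Z^t|^2ds\le2\E|\cY^t(r)-c|^2+C\delta_1.
\end{equation}
If $s_0+\delta_1>T$, take $r=T$ and $c=h(t,\theta)$. This gives the bound $C\delta_1^\alpha$. Otherwise we measure time from $s_0$, so that $I=[0,\delta_1]$, and proceed in four steps.

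\medskip
\emph{Step 1. A range of scales on which $Y$ hardly moves.} Put $w=(u^t,u^{s_0})$ and $N_s=w(s,\cX_s)$. The martingale part of $N$ has variance at most $C$. So it has variance at most $C/j_0$ on one of the intervals $[q^{j+1}\delta_1,q^j\delta_1]$, $0\le j<j_0$. Call this interval $[r,R]$; then $\delta\le r=qR$. By Doob's inequality and \eqref{short},
\begin{equation}\label{quiet}
\E\sup_{r\le s\le R}|N_s-N_r|\le C\vartheta.
\end{equation}
Put $y=u^{s_0}(r,\cX_r)$. Since $v$ is a decoupling field, Lemma \ref{lem:bounds} gives
\begin{equation}\label{Yy}
|Y(s)-y|\le|N_s-N_r|+C\omega(\delta_1),\qquad s\in[r,R].
\end{equation}
Let $\QQ$ be the measure under which $d\widetilde W=dW+\sigma^*a^{-1}b\,ds$ is a Brownian motion on $I$. By Pinsker's inequality, $\|\PP-\QQ\|_{\rm TV}\le C\delta_1^{1/2}$. As $N$ is bounded, \eqref{quiet} also holds under $\QQ$. Moreover $\cX_s=\theta+\int_0^sK(\cdot)\sigma\,d\widetilde W$.

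\medskip
\emph{Step 2. Freezing the diffusion.} For $s\in[r,R]$, put $\varsigma(s)=\sigma(s,\cX_s,Y(s))$ if
$$
|a(s,\cX_s,Y(s))-a(s,\theta,y)|_\HS\le\eta,
$$
and $\varsigma(s)=\sigma(s,\theta,y)$ otherwise. Define $\widetilde\cX_s=\cX_r+\int_r^sK(\cdot)\varsigma\,d\widetilde W$. The map $a$ is Lipschitz in the Hilbert--Schmidt norm. By \eqref{short}, \eqref{quiet}, \eqref{Yy}, and Markov's inequality, the second case never occurs, except on an event of $\QQ$-probability at most $C\vartheta/\eta$. Outside that event, $\widetilde\cX=\cX$. Hence
$$
\E_\QQ|w(s,\widetilde\cX_s)-N_r|\le C\vartheta/\eta,\qquad s\in[r,R].
$$
Write $Q^{y}_{r,s}=\int_r^sa(s',\theta,y)ds'$ and $\mu_s=\gamma[\cX_r,Q^y_{r,s}]$. Under a regular conditional law given $\mathcal F_r$, the variables $y$, $\cX_r$, and $N_r$ are constants, and Lemma \ref{lem:gauss} applies to $\widetilde\cX-\cX_r$. Since $w$ is bounded, we obtain
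$$
\frac1{R-r}\int_r^R\E_\QQ\int_\cC|w(s,\cdot)-N_r|\,d\mu_s\,ds\le C(\eta+\vartheta/\eta).
$$
So we can fix a deterministic $s\in[R/2,R]$ with
\begin{equation}\label{frozen}
\E_\QQ\int_\cC|w(s,\cdot)-N_r|\,d\mu_s\le C(\eta+\vartheta/\eta).
\end{equation}
Note that $s-r\ge r/(4q)\ge r$.

\medskip
\emph{Step 3. Passing to a common Gaussian measure.} Decompose $\cX_r=\theta+G+\iota k$, where
$$
G=\int_0^rK(\cdot)\sigma(s',\theta,0)d\widetilde W(s'),\qquad
k=\int_0^r\big[\sigma(s',\cX_{s'},Y(s'))-\sigma(s',\theta,0)\big]d\widetilde W(s').
$$
Under $\QQ$, the law of $G$ is $\gamma[0,Q^0_{0,r}]$. By (A3), $k$ takes values in $U$, $\E_\QQ|k|^2\le Cr$, and $|Q^y_{r,s}-Q^0_{r,s}|_\HS\le C(s-r)$. Put $\nu=\gamma[\theta+G,Q^0_{r,s}]$. Then \eqref{ent} gives $\E_\QQ\Ent(\nu|\mu_s)\le C$.

For $0\le F\le C$, the entropy inequality yields
$$
\int F\,d\nu\le\frac1A\Big(\Ent(\nu|\mu_s)+\log\int e^{AF}d\mu_s\Big)\le\frac1A\Ent(\nu|\mu_s)+e^{CA}\int F\,d\mu_s.
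$$
Take $F=|w(s,\cdot)-N_r|$. The quantity $\Psi(G)=\int w(s,\cdot)\,d\nu$ is a deterministic function of $G$, and \eqref{frozen} gives
\begin{equation}\label{close}
\E_\QQ|\Psi(G)-N_r|\le C/A+Ce^{CA}(\eta+\vartheta/\eta).
\end{equation}

\emph{Step 4. The variable $\Psi(G)$ is almost constant.} We use the maximal correlation argument of \cite{DKS}. Let $j=\lfloor1/(4qL^2)\rfloor$, so that $Q^0_{r,s}\ge jQ^0_{0,r}$. Take independent variables $G_0,\dots,G_j,G'$, where each $G_i$ has the law of $G$, and $G'$ has the law $\gamma[0,Q^0_{r,s}-jQ^0_{0,r}]$. The bounded variable
$$
\Xi=w(s,\theta+G_0+\dots+G_j+G')
$$
satisfies $\E[\Xi|G_i]=\Psi(G_i)$ for every $i$. The spaces of centered functions of the different $G_i$ are orthogonal. Bessel's inequality gives $(j+1)\mathrm{Var}\,\Psi(G)\le\mathrm{Var}\,\Xi$, so $\mathrm{Var}\,\Psi(G)\le Cq$.

Together with \eqref{close}, this shows that $N_r$ is close to a constant in $L^1(\QQ)$. Since $N_r$ is bounded, we can return to $\PP$ and apply \eqref{var}. The result is
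$$
\E\int_0^\delta|Z^t|^2ds\le C\Big[\frac1A+\sqrt q+e^{CA}\Big(\eta+\frac\vartheta\eta\Big)\Big].
$$
Choose first $A$ and $q$, then $\eta$, and finally $j_0$ and $\delta_1$.
\end{proof}

\subsection{The Lipschitz estimate}

We compare two closed loops whose driving noises differ by a drift.

\begin{lemma}\label{lem:couple}
Let $v$ be a decoupling field, let $\theta,\theta'\in\cC$, and let $\cX$ be the closed loop from $(s_0,\theta)$. Let $\cX'$ satisfy the closed loop equation from $(s_0,\theta')$ with $dW+\psi\,ds$ in place of $dW$. Assume that $|\psi|\le D$ for a continuous adapted process $D$. Put $\Delta\cX=\cX'-\cX$ and $\Delta Y(s)=v(s,\cX'_s)-v(s,\cX_s)$. Then, for $t\le s_0\le s_1\le T$,
\begin{align*}
|u^t(s_0,\theta')-u^t(s_0,\theta)|^2\le C\Big\{&\E|u^t(s_1,\cX'_{s_1})-u^t(s_1,\cX_{s_1})|^2+\E\int_{s_0}^{s_1}\big(\|\Delta\cX_s\|^2+|\Delta Y|^2\big)ds\\
&+\Big\|\int_{s_0}^{s_1}|Z^t|^2ds\Big\|_2\;\E\int_{s_0}^{s_1}|\psi|^2ds+\E\sup_sD_s^4\Big\},
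\end{align*}
where $Z^t$ belongs to the closed loop $\cX$.
\end{lemma}

\begin{proof}
Let $\tau=\inf\{s:D_s\ge1\}\wedge s_1$. By Girsanov's theorem, $dW+\psi1_{\{s<\tau\}}ds$ is a Brownian motion under an equivalent measure. Up to time $\tau$, the process $\cX'$ is the closed loop driven by this Brownian motion. By \eqref{markov}, on $[s_0,\tau]$,
$$
du^t(s,\cX'_s)=-g(t,s,\cX'_s,v(s,\cX'_s),Z')ds+Z'(dW+\psi\,ds)
$$
for some $Z'$. The density and its inverse have all moments, so $Z'$ is square integrable under $\PP$, by \eqref{bounds}.

Write $Z'\psi=Z^t\psi+(Z'-Z^t)\psi$. Then $y(s)=u^t(s,\cX'_s)-u^t(s,\cX_s)$ satisfies the hypothesis of Lemma \ref{lem:basic}(ii) with
$$
\varphi=\ell(t,s)\big(\|\Delta\cX_s\|+|\Delta Y|\big)+|Z^t||\psi|.
$$
Since $y$ is bounded, $\E|y(\tau)|^2\le\E|y(s_1)|^2+C\E\sup D^4$. By H\"older's inequality,
$$
\Big\|\int|Z^t||\psi|ds\Big\|_{4/3}^2\le\Big\|\int|Z^t|^2ds\Big\|_2\;\E\int|\psi|^2ds.
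$$
The terms containing $\ell$ are bounded by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{prop:lip}
Let {\rm(A3)} or {\rm(A4)} hold. Then every decoupling field, on any interval $[\tau,T]$, has Lipschitz constant at most $C$.
\end{proposition}

\begin{proof}
Let $\Lambda(s)$ be the supremum of the Lipschitz constants of $u^t(r,\cdot)$ over $r\ge s$ and $t\le r$. It is finite and nonincreasing. By Gronwall's inequality, it suffices to prove
\begin{equation}\label{gron}
\Lambda(s_0)^2\le C\Big(1+\int_{s_0}^T\Lambda(s)^2ds\Big).
\end{equation}
A Lipschitz constant is the supremum of the local slopes, so we may let $\theta'\to\theta$ along a line in Lemma \ref{lem:couple}. In each application below, $\E\sup D^4$ is of fourth order in the perturbation, with a constant depending on $v$. It therefore disappears in the limit.

\medskip
\emph{Case {\rm(A4)}.} Let $\cX'$ solve \eqref{fwd} from $\theta'$ with the input $Y(s)=v(s,\cX_s)$ of the first closed loop. The two inputs coincide, so $\E\sup_s\|\Delta\cX_s\|^p\le C\|\theta'-\theta\|^p$, with $C$ independent of $v$. Lemma \ref{lem:couple} applies with
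$$
\psi=\rho(s,\cX'_s,Y(s))-\rho(s,\cX'_s,v(s,\cX'_s)),\qquad|\psi|\le L|\Delta Y|\le L\Lambda(s)\|\Delta\cX_s\|.
$$
Taking $s_1=T$ gives \eqref{gron}.

\medskip
\emph{Case {\rm(A3)}.} Write $b^v(s,\theta)=b(s,\theta,v(s,\theta))$, and define $\sigma^v$ and $a^v$ likewise. Given $e\in\cC$, $k\in U$, and $\lambda\ge0$, solve in $U$ the equation
$$
d\zeta_s=\big[\sigma^v(s,\cX_s+e+\iota\zeta_s)-\sigma^v(s,\cX_s)\big]dW(s)-\lambda\zeta_s\,ds,\qquad\zeta_{s_0}=k.
$$
Its diffusion coefficient is Hilbert--Schmidt and Lipschitz, and $\E\sup|\zeta|^4\le C(v,\lambda)(\|e\|+|k|)^4$. The process $\cX'=\cX+e+\iota\zeta$ satisfies the hypothesis of Lemma \ref{lem:couple} with $\theta'=\theta+e+\iota k$ and
$$
\psi=\sigma^v(s,\cX'_s)^*a^v(s,\cX'_s)^{-1}\big[b^v(s,\cX_s)-b^v(s,\cX'_s)-\lambda\zeta_s\big].
$$

\emph{Step 1. The directions of the noise.} Let $M\ge1$ be the smallest number such that $|u^t(s,\theta+\iota k)-u^t(s,\theta)|\le M|k|$ for all arguments. Take $e=0$. For some $C_1\ge1$ independent of $v$, the differences along $\cX'$ and $\cX$ satisfy
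$$
\|\Delta\cX_s\|+|\Delta Y|+|\Delta b^v|+|\Delta\sigma^v|_\HS\le C_1M|\zeta_s|.
$$
Choose $\lambda=C_1^2M^2$. It\^o's formula gives $\E|\zeta_s|^2\le e^{-\lambda(s-s_0)}|k|^2$, and $|\psi|\le C\lambda|\zeta|$. Thus
$$
\E\int_{s_0}^T\big(\|\Delta\cX_s\|^2+|\Delta Y|^2\big)ds\le|k|^2,\qquad\E\int_{s_0}^T|\psi|^2ds\le CM^2|k|^2.
$$
Take $\kappa$ and $\delta$ as in Proposition \ref{prop:osc}, and put $s_1=(s_0+\delta)\wedge T$. Interpolation with \eqref{bounds} gives $\|\int_{s_0}^{s_1}|Z^t|^2ds\|_2\le C\kappa^{1/4}$. The first term in Lemma \ref{lem:couple} is at most $C|k|^2$ if $s_1=T$. Otherwise it is at most $M^2e^{-M^2\delta}|k|^2\le\delta^{-1}|k|^2$. Letting $k\to0$ and taking the supremum over $(t,s_0,\theta)$, we get
$$
M^2\le C\big(1+\delta^{-1}+\kappa^{1/4}M^2\big).
$$
Fix $\kappa$ with $C\kappa^{1/4}\le\frac12$. Since $M$ is finite, $M\le C$.

\medskip
\emph{Step 2. All directions.} Take $k=0$ and $\lambda=0$. By Step 1,
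$$
\|\Delta\cX_s\|+|\Delta Y|+|\psi|+|\Delta\sigma^v|_\HS\le C\big(|\zeta_s|+(1+\Lambda(s))\|e\|\big).
$$
Gronwall's inequality gives $\E|\zeta_s|^2\le C\|e\|^2\int_{s_0}^T(1+\Lambda^2)dr$. Lemma \ref{lem:couple} with $s_1=T$ now yields \eqref{gron}.
\end{proof}

\subsection{Uniqueness}

\begin{proposition}\label{prop:unique}
If a decoupling field $v$ exists on $[0,T]$, then its closed loop from $(0,x)$ is the only adapted solution of \eqref{sys}.
\end{proposition}

\begin{proof}
Let $(\cX,Y,Z)$ be a solution. By Lemma \ref{lem:bounds}, $e(s)=Y(s)-v(s,\cX_s)$ is bounded. Suppose that $e=0$ almost everywhere on $[\tau,T]$, as is the case for $\tau=T$. For almost every $t\in[\tau-\delta,\tau]$, we have $e(t)=\cY^t(t)-u^t(t,\cX_t)$. Lemma \ref{lem:pert} gives
$$
\|e(t)\|_p\le C(v)\,\delta^{\alpha/2}\esssup_{s\ge\tau-\delta}\|e(s)\|_p.
$$
For a small $\delta$ independent of $\tau$, it follows that $e=0$ on $[\tau-\delta,T]$. After finitely many steps, $e=0$ on $[0,T]$. So $\cX$ is the closed loop, and \eqref{bwd} determines $Z$.
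\end{proof}

\subsection{Existence}

\begin{lemma}\label{lem:extend}
A decoupling field on $[\tau,T]$ with Lipschitz constant at most $\Lambda$ extends to a decoupling field on $[(\tau-\delta)^+,T]$, where $\delta=\delta(\Lambda)>0$ does not depend on $\tau$.
\end{lemma}

\begin{proof}
Let $\Lambda'\ge\Lambda$. Consider the Borel extensions $v$ that are bounded by $\Lambda'$ and $\Lambda'$-Lipschitz on the new interval. They form a complete space under the uniform distance. Put $(\mathcal Tv)(s,\theta)=u^s(s,\theta)$, where $u$ is computed from $v$. This map does not change $v$ on $[\tau,T]$.

Take two closed loops from $(s_0,\theta)$ and $(s_0,\theta')$, with $s_0<\tau$. If $\delta$ is small in terms of $\Lambda'$, Lemma \ref{lem:basic}(i) bounds their uniform distance in $L^p$ by $2\|\theta-\theta'\|$ up to time $\tau$. After $\tau$, the bound is $C(\Lambda)\|\theta-\theta'\|$. By Lemma \ref{lem:basic}(ii), both the supremum and the Lipschitz constant of $\mathcal Tv$ are at most $C(\Lambda)+C\delta^{1/2}\Lambda'$. Choose $\Lambda'\ge2C(\Lambda)$, and then $\delta$ small. Then $\mathcal T$ maps the space into itself.

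Finally, apply Lemma \ref{lem:pert} to the feedback $v$ and to the input generated by the closed loop of another feedback $v'$. This gives $\sup|\mathcal Tv-\mathcal Tv'|\le C(\Lambda')\delta^{\alpha/2}\sup|v-v'|$. So $\mathcal T$ is a contraction for small $\delta$, and its fixed point is the extension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start from $v(T,\theta)=h(T,\theta)$. By Proposition \ref{prop:lip}, Lemma \ref{lem:extend} can be applied repeatedly with a fixed step. This produces a decoupling field on $[0,T]$. Its bounds come from Lemma \ref{lem:bounds} and Proposition \ref{prop:lip}. Its closed loop is a solution, and Proposition \ref{prop:unique} gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sheet}]
Replace the unknown $Y(t)$ by $Y(t)-h_1(t,X(t))$. This preserves (a)--(c), so we may assume $h_1=0$. Take $U=\HH$, $V=\R^d\oplus\HH$, and $K(t)f=f(t)$. Then $|K(t)|^2=1+t$ and $|K(t)-K(t')|^2=|t-t'|$, so (A1) holds with $\alpha=\frac12$. As coefficients of \eqref{sys}, take
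$$
b(\cdot,s,\theta(s),y),\qquad\big(\sigma(\cdot,s,\theta(s),y),\ \e I\big),\qquad h_2(t,\theta(T)),\qquad g(t,s,\theta(s),y,z).
$$
The covariance operator is $\sigma\sigma^*+\e^2I$. The block $\e I$ cancels in differences, and the Hilbert--Schmidt norm of the other block is its $\HH^d$-norm. So (A2) and (A3) hold for a suitable $L$. Formula \eqref{lift} and the relation $X(t)=\cX(t,t)$ identify the solutions of \eqref{main} with those of \eqref{sys}.
\end{proof}

\section{Finite-dimensional noise}\label{sec:finite}

If condition (ii) of Theorem \ref{thm:sharp} fails, some linear functional of the path feels the feedback at time $0$ but does not feel the noise. A Burgers shock can then form in that functional. A related failure of degenerate noise to regularize forward equations appears in \cite{CdR}.

Fix $t_1>0$. For $s_0\in[0,t_1)$ and $z\in\R$, consider the scalar FBSDE
\begin{equation}\label{red}
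\xi_s=z+A\int_{s_0}^sY(r)dr+\int_{s_0}^s\varsigma(r)dW(r),\qquad Y(s)=\E_s[G(\xi_{t_1})],\qquad s\in[s_0,t_1],
\end{equation}
in the filtration of the increments of $W$ after $s_0$.

\begin{lemma}\label{lem:shock}
Let $\varsigma$ be deterministic with $|\varsigma(s)|\le cs$. Let $G:\R\to[-1,1]$ be continuous, odd, and nondecreasing. Suppose that, for some $\eta>0$,
$$
G(z)\ge\eta e^{t_1}\tanh(z/t_1^2)\quad\text{for }z\ge0,\qquad A\eta\ge c^2+1.
$$
Then, for some $s_0\in[0,t_1)$, equation \eqref{red} with $z=0$ has more than one solution.
\end{lemma}

\begin{proof}
The iteration
$$
Y^0=-1,\qquad Y^{j+1}(s)=\E_sG\Big(z+A\int_{s_0}^{t_1}Y^jdr+\int_{s_0}^{t_1}\varsigma\,dW\Big)
$$
increases to a solution $Y^{s_0,z}$. This is a continuous martingale, and it is nondecreasing in $z$. Suppose that the solution for $z=0$ is unique for every $s_0$. The symmetry $(W,Y)\mapsto(-W,-Y)$ then gives $Y^{s_0,0}(s_0)=0$.

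Fix $z>0$, and let $Y=Y^{0,z}$, with forward component $\xi$. On the event $\{\xi_s\ge0\}$, induction shows that $Y$ dominates, on $[s,t_1]$, all iterates for the starting point $(s,0)$. Hence $Y(s)\ge0$ on this event. By continuity, almost surely, $Y\ge0$ on the closure of $\{s:\xi_s>0\}$.

Put $\phi(s,x)=\eta e^s\tanh(x/s^2)$ for $s>0$, and let $q=x/s^2$. For $x>0$,
\begin{align*}
\mathcal E:=\phi_s+A\phi\phi_x+\tfrac12|\varsigma|^2\phi_{xx}
&\ge\eta e^s\Big[\tanh q-\frac{2q}{s\cosh^2q}+\frac{\tanh q}{s^2\cosh^2q}\Big]\\
&\ge\eta e^s\tanh q\,\Big[1-\frac{q^2}{\sinh^2q}\Big]\ge0.
\end{align*}
The second inequality uses $2q/s\le s^{-2}\tanh q+q^2/\tanh q$.

Fix $s\in(0,t_1)$, work on the event $\{\xi_s>0\}$, and let $\tau=\inf\{r\ge s:\xi_r=0\}\wedge t_1$. The process $D_r=Y(r)-\phi(r,\xi_r)$ has drift $-\mathcal E-A\phi_xD$. Thus $D_r\exp(A\int_s^r\phi_x\,dr')$ is a bounded supermartingale up to $\tau$. If $\xi_\tau=0$, then $D_\tau=Y(\tau)\ge0$. Otherwise $\tau=t_1$, and $D_\tau\ge0$ by the assumption on $G$. Therefore $Y(s)\ge\phi(s,\xi_s)$ on $\{\xi_s>0\}$.

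Letting $s\downarrow0$, we get $Y^{0,z}(0)\ge\eta$ for every $z>0$. As $z\downarrow0$, the processes $Y^{0,z}$ decrease to a solution for $(s_0,z)=(0,0)$ whose initial value is at least $\eta$. This contradicts uniqueness, because $Y^{0,0}(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If (ii) holds, apply Theorem \ref{thm:main} under (A4), with $K(t,s)=K_2(t-s)1_{\{s<t\}}$, $\sigma=I$, and $b=\Gamma\beta$.

Suppose that (ii) fails. Then some column of $K_1$, say the $i$th, lies outside the span of the columns of $K_2$ in $L^2(0,T;\R^n)$. Call it $k_0$. By linear algebra, there is $\varphi\in C_c^\infty((0,T);\R^n)$ that is orthogonal to all columns of $K_2$ and has inner product $1$ with $k_0$. Extend $\varphi$ by zero, and put
$$
k(s)=\int_0^T\varphi(s+r)^\top k_0(r)dr,\qquad\varsigma(s)=\int_0^T\varphi(s+r)^\top K_2(r)dr.
$$
These functions are smooth, with $k(0)=1$ and $\varsigma(0)=0$. So $|\varsigma(s)|\le cs$, and $k\ge\frac12$ on $[0,t_1]$ for some $t_1\in(0,T)$. The function
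$$
G(z)=\E\tanh\Big(z+\int_{t_1}^T\varsigma\,dW\Big)
$$
is odd and has a positive derivative. Hence the hypotheses of Lemma \ref{lem:shock} hold for a small $\eta$ and a large $A$. Let $s_0$ be given by that lemma.

Take $x=0$ and $h(X)=\tanh\int_0^T\varphi(s_0+t)^\top X(t)dt$. Let all components of $\beta$ vanish except the $i$th. For $|y|\le1$, set this component equal to $Ay/k(s_0+s)$ when $s\le t_1-s_0$, and to zero afterwards. Extend it as a constant beyond $y=\pm1$. By the stochastic Fubini theorem,
$$
\int_0^T\varphi(s_0+t)^\top X(t)dt=A\int_0^{t_1-s_0}Y(s)ds+\int_0^T\varsigma(s_0+s)dW(s)
$$
whenever $|Y|\le1$. So, after a shift of time, each solution of \eqref{red} from $(s_0,0)$ gives a solution of \eqref{conv}, and distinct solutions remain distinct. For $m>1$, add zero components to $h$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Ellipticity of $X$ Is Not Enough]\label{ex:fail}
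In \eqref{counter} we have $X(1)=6\int_0^1Y\,ds+\int_0^1s\,dW^0$. So the system reduces to \eqref{red} with $t_1=1$, $\varsigma(s)=s$, $G=\tanh$, and $A=6$. Lemma \ref{lem:shock} applies with $c=1$ and $\eta=1/e$. For $s_0>0$ the reduced equation satisfies (A4), so its solution is unique. Hence uniqueness fails at $s_0=0$, that is, for \eqref{counter} itself.

Now add $\e B(t,t)$ to $X(t)$. Since $|Y|\le1$, we may truncate the drift, and Theorem \ref{thm:sheet} gives a unique solution for every $\e>0$.
\end{example}

\begin{example}[FBVIEs without Monotonicity]
An adapted perturbation of the system of \cite{LWY} is
$$\left\{\begin{aligned}
X(t)&=x(t)+\int_0^tf\Big(t,s,X(s),Y(s),\E_s\!\int_s^Tk(s,r)Y(r)dr,\ \E_s\chi(X(T))\Big)ds+\e B(t,t),\\
Y(t)&=\E_t\Big[h(t,X(t),X(T))+\int_t^Tg(t,s,X(s),Y(s))ds\Big].
\end{aligned}\right.$$
Assume, uniformly in time, that $f$ is Lipschitz from its last four arguments into $\HH$ and bounded in $\HH$ at the origin. Assume also that $h,\chi,g$ are Lipschitz and that $k$, $h$, $\chi$, $g(t,s,x,0)$ are bounded. Treat the two conditional expectations in $f$ as extra backward components. Then Theorem \ref{thm:main} applies under (A4), with $U=V=\HH$, $K(t,s)\phi=1_{\{s\le t\}}\phi(t)$, and $\sigma=\e I$. The solution exists and is unique for every $\e>0$.

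In particular, this covers the perturbed form of \eqref{OS} when $k$ is continuously differentiable and $Q_x$, $M_x$ are bounded and Lipschitz. No convexity is needed.
\end{example}

\begin{example}[Games with a Rough Kernel]
Let $H\in(0,\frac12]$. Suppose that $N$ players control
$$
X(t)=x(t)+\int_0^t(t-s)^{H-\frac12}\Big[\sum_{i=1}^Nu_i(s)ds+dW(s)\Big],
$$
and that player $i$ minimizes $\E\int_0^T[\frac12|u_i|^2+Q_i(s,X(s))]ds$. Assume that the gradients $\nabla Q_i$ are bounded and uniformly Lipschitz. Every square integrable open-loop Nash equilibrium satisfies
$$
u_i(t)=-\E_t\int_t^T(s-t)^{H-\frac12}\nabla Q_i(s,X(s))ds.
$$
This system satisfies (A1), (A2), and (A4), with $\alpha=H$ and $\ell(t,s)=C(s-t)^{H-1/2}$. It therefore has exactly one solution, and the game has at most one such equilibrium on any horizon.
\end{example}

\begin{example}[Flows of FBSDEs]
Take $U=\R^n$ and $K=I$. Then \eqref{sys} couples the equation $dX=b(s,X,Y)ds+\sigma(s,X,Y)dW$ with a backward stochastic Volterra equation. Systems of this type arise in time-inconsistent control and were solved for small $T$ in \cite{H}. Theorem \ref{thm:main} solves them for every $T$ when the coefficients are deterministic, bounded, and Lipschitz, $\sigma$ is uniformly elliptic, the free term is $h(t,X(T))$, and \eqref{modulus} holds.

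If $h$ and $g$ do not depend on $t$, we recover Delarue's theorem for drifts independent of $Z$, without using the Krylov--Safonov estimate.
\end{example}

\section{Conclusion}

For coefficients that are Lipschitz and bounded as in Section \ref{sec:pre}, the decoupling method extends to forward-backward Volterra equations on any horizon, once non-degeneracy is imposed on the two-time lift. The estimate behind this is independent of the dimension, because the diffusion coefficient depends on the unknown only through a process that is almost a bounded martingale.

Three questions remain. We have constructed a Lipschitz decoupling field, and have not shown that it is a classical solution of the path-dependent equation in \cite{WYZ}. We have not treated a diffusion depending on $Y$ together with a singular kernel. Finally, it is natural to ask which solutions of a non-monotone deterministic FBVIE, if any, are selected as $\e\to0$.

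\end{document}
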